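# THE STABILITY OF THE CONSTRAINTS DEFINING TREE MODELS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zwiernik and Smith described the general Markov model for binary variables on a trivalent tree by rank conditions and by inequalities on sets of at most four leaves. We prove a quantitative version of this description, valid for all trees and with no nondegeneracy assumption. If a distribution on $n$ leaves satisfies the rank conditions, the four-leaf conditions and a family of quadratic inequalities up to an error $\delta$, then it is within $O(n^5\delta^{2/3})$ of the model in total variation. The exponent $2/3$ is optimal for every tree which has at least five leaves and is not a star. A linear bound holds when all moments of order at most three are fitted simultaneously, but not when they are fitted on sets of leaves of any fixed size.

*Key words and phrases.* General Markov model, hidden variables, semi-algebraic statistical models, phylogenetic invariants, inequality constraints, error bounds.

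## 1. Introduction

Membership in a tree model with hidden variables can be decided from polynomial equations and inequalities in the observed probabilities. An observed table will rarely satisfy these constraints exactly, so one needs to know whether a table which nearly satisfies them is near the model. An exact description does not answer this quantitatively. The formulas which recover the parameters divide by covariances, and these can be arbitrarily small. The Łojasiewicz inequality gives some Hölder bound for each tree, but it identifies neither the exponent nor the growth of the constant.

For binary variables the exact theory is well developed. Allman and Rhodes [1] found the equations. Zwiernik and Smith [12, Theorem 11] added inequalities in the moments of order at most three, each involving at most four leaves of a trivalent tree; see also [13] and Klaere and Liebscher [8]. Allman, Rhodes and Taylor [3] gave another description, which extends to more states when the parameters are nonsingular. Allman, Rhodes, Sturmfels and Zwiernik [2] characterized star models by rank and supermodularity, and found the algebraic boundary for all trees. Even in the exact theory, vanishing covariances need care.

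**Example 1.** Let $n\ge4$ and $P(\omega)=2^{-n}(1+(-1)^{\omega_1+\dots+\omega_n})$ for $\omega\in\{0,1\}^n$. Every flattening has rank two, and any three variables are independent. Hence $P$ satisfies conditions (C1)–(C4) of [12, Theorem 11]. It lies in no tree model, since pairwise uncorrelated leaves in such a model are mutually independent (Lemma 3). A further condition is therefore needed.

The later descriptions [3, 13] treat degenerate distributions as separate cases. We use instead a covariance inequality of the type due to Newman [9], which remains meaningful under perturbation. Our main result, Theorem 5, bounds the distance to the model by a polynomial in $n$ times the power $2/3$ of the largest violation, and shows that this power is optimal. The case of no violation is an exact description for trees of arbitrary degrees.

Earlier quantitative work addresses different questions. Casanellas, Fernández-Sánchez and Garrote-López [4] compute distances to group-based quartet models. Cryan, Goldberg and Goldberg [7] learn a distribution known to belong to a binary tree model. Choo, Dagan, Daskalakis and Kandiros [6] show that two *symmetric* binary models on one tree, with correlations differing by at most $\eta$, are within $2n^2\eta$ in total variation. In our setting the given distribution is arbitrary, and the main task is to prove that a nearby point of the model exists.

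Several ideas in the proof come from earlier work. Cutting weak edges and estimating parameters from triples follows [7]. Lemma 7 is an approximate form of the surrogate-node construction of Choi, Tan, Anandkumar and Willsky [5]. The projections in Section 5 are a form of cross interpolation; compare [10].

Section 2 fixes notation. Section 3 collects the constraints and ends with the main theorem. Section 4 constructs a point of the model which fits selected moments, and Section 5 passes from these moments to the whole distribution. The theorem is proved in Section 6, and Section 7 discusses what remains open.

## 2. Binary models on trees

**2.1. Notation for trees.** Let $T$ be a tree with leaf set $[n]$, $n\ge2$, and no nodes of degree two. We write $[u,v]$ for the path between two nodes. The *median* $\langle ijk\rangle$ of three leaves is the node common to the three paths between them. For $L\subseteq[n]$, the tree $T|L$ is the subtree spanned by $L$, with nodes of degree two suppressed. Each edge induces a split $A|B$ of the leaves.

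Throughout, $T^*$ is any fixed trivalent tree from which $T$ is obtained by contracting inner edges.

**2.2. Markov processes and their moments.** The general Markov model $\mathcal M_T$ is the set of laws of the leaf variables $X_1,\dots,X_n$ of $\{0,1\}$-valued Markov processes $(Y_v)$ on $T$. Zero probabilities are allowed. We use the following standard facts.

- The model is compact and does not depend on a root, and $\mathcal M_T\subseteq\mathcal M_{T^*}$.
- Its marginals on $L$ form $\mathcal M_{T|L}$.
- It is preserved by passing a leaf through a binary channel.
- If $A|B$ is an edge split of $T$, it contains all products of elements of $\mathcal M_{T|A}$ and $\mathcal M_{T|B}$.

For any distribution $P$ on $\{0,1\}^n$ put
$$\lambda_i=\mathbb EX_i,\qquad U_i=X_i-\lambda_i,\qquad \mu_{ij}=\mathbb EU_iU_j,\qquad \mu_{ijk}=\mathbb EU_iU_jU_k .$$
The numbers $\lambda_i,\mu_{ij},\mu_{ijk}$ with distinct indices in $L$ are the *low moments* of $L$. For an edge $e$ with split $A|B$, put $s_e=\max_{i\in A,j\in B}|\mu_{ij}|$. The *flattening* $P_e$ is $P$ written as a matrix whose rows and columns are indexed by the states of $X_A$ and $X_B$. Marginals are denoted by $P_A$. A hat marks the corresponding quantities for a second distribution $Q$.

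The norm $\|\cdot\|$ is the entrywise $\ell_1$ norm, or the operator norm it induces, and $d(P)=\min_{Q\in\mathcal M_T}\|P-Q\|$. For a signed measure $\nu$ we write $\nu(f)=\sum_\omega\nu(\omega)f(\omega)$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line. The letter $K$ denotes a sufficiently large absolute constant. Within each proof in Sections 4 and 5, the constants $C$ do not depend on $K$.

## 3. Constraints on moments

**3.1. Conditional means.** For a Markov process on $T$, a leaf $i$ and a node $v$, let $a^i_v$ and $-b^i_v$ be the largest and smallest values of the random variable $\mathbb E(U_i\mid Y_v)$.

**Lemma 2.** *Every binary Markov process on $T$ has the following properties.*

(i) *If $u\in[i,v]$, then $0\le a^i_v\le a^i_u\le1-\lambda_i$ and $0\le b^i_v\le b^i_u\le\lambda_i$.*

(ii) *If $v=\langle ijk\rangle$ and $\mu_{ij}\mu_{ik}\ne0$, then $x=1/a^i_v$ and $y=1/b^i_v$ satisfy*
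$$\mu_{jk}=\mu_{ij}\mu_{ik}\,xy,\qquad \mu_{ijk}=\mu_{ij}\mu_{ik}(y-x).$$

(iii) *If $u,v$ occur in this order on $[i,j]$, then $\mu_{ij}\le\min\{a^i_ub^j_v,\ b^i_ua^j_v\}$.*

(iv) *If $[i,j]$ meets $[k,l]$, then $|\mu_{ij}\mu_{kl}|\le|\mu_{ik}\mu_{jl}|$. If an edge separates $\{i,k\}$ from $\{j,l\}$, then $\mu_{ij}\mu_{kl}=\mu_{il}\mu_{kj}$.*

*Proof.* Part (i) follows from the Markov and tower properties.

For (ii), let $W=\mathbb E(U_i\mid Y_v)$ have values $a,-b$. Then $\mathbb EW^2=ab$ and $\mathbb EW^3=ab(a-b)$. Also $\mathbb E(U_j\mid Y_v)=\mu_{ij}W/(ab)$, and likewise for $k$. Conditional independence gives both formulas.

For (iii), let $W=\mathbb E(U_i\mid Y_u)$ and $W'=\mathbb E(U_j\mid Y_v)$. Then $0\le\mathbb E(a^i_u-W)(b^j_v+W')=a^i_ub^j_v-\mu_{ij}$. The other bound is symmetric.

Part (iv) is the classical four-point condition. For nonconstant variables it holds because correlations multiply along paths and have modulus at most one. The general case follows by continuity. □

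**3.2. A covariance inequality.** The next lemma is an instance of Newman's inequality for associated variables [9]. Positive dependence in these models was established in [11]. We give a direct proof for later use.

**Lemma 3.** *Let $P\in\mathcal M_{T^*}$, and let $A,B$ be sets of leaves on opposite sides of an edge. If the events $F$ and $G$ depend only on $X_A$ and $X_B$ respectively, then*
$$|\mathrm{Cov}(1_F,1_G)|\le\sum_{i\in A,\,j\in B}|\mu_{ij}|.\tag{1}$$

*Proof.* Root the tree at an endpoint $w$ of the edge. Let $\Delta^w_A$ be the difference of the laws of $X_A$ when the process starts from $Y_w=1$ and from $Y_w=0$. Then
$$\mathrm{Cov}(1_F,1_G)=\mathrm{Var}(Y_w)\,\Delta^w_A(F)\,\Delta^w_B(G).$$
Since $|\Delta^w_A(F)|\le\frac12\|\Delta^w_A\|$, with equality for $A=\{i\}$ and $F=\{X_i=1\}$, it suffices to show that
$$\|\Delta^w_A\|\le\sum_{i\in A}\|\Delta^w_i\|.\tag{2}$$
Couple the two processes optimally along each edge. They disagree at $i$ with probability equal to the product of the absolute determinants of the transition matrices on $[w,i]$. This product is $\frac12\|\Delta^w_i\|$, so a union bound gives (2). □

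**3.3. The main theorem.** We measure the violation of each constraint by the change needed to satisfy it.

**Definition 4.** The *defects* of a distribution $P$ are the following numbers.

- $\delta_{\rm rk}$ is the least $\delta$ such that each edge flattening of $P$ for $T^*$ is within $\delta$ of a matrix of rank at most two.
- $\delta_{\rm cov}$ is the least $\delta\ge0$ such that all the inequalities (1) hold with $|\mu_{ij}|+\delta$ in place of $|\mu_{ij}|$.
- $\delta_k$ is the least $\delta$ such that, for each set $L$ of at most $k$ leaves, some Markov process on $T$ has all low moments of $L$ within $\delta$ of those of $P$. We call such a process a *$\delta$-witness* for $L$.

The equation $\delta_{\rm rk}=0$ is condition (C1) of [12]. The equation $\delta_4=0$ takes the role of (C2)–(C4), and it involves only the models $\mathcal M_{T|L}$ with $|L|\le4$. Witnesses for different sets need not be related.

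**Theorem 5.** *Let $T$ be any tree with $n$ leaves and let $P$ be any distribution on $\{0,1\}^n$.*

(a) *Each defect is at most $Cd(P)$, and*
$$d(P)\le C\big(n^6\delta_{\rm rk}+n^2\delta_{\rm cov}+n^5\delta_4^{2/3}\big).\tag{3}$$
*In particular, with $\delta=\max\{\delta_{\rm rk},\delta_{\rm cov},\delta_4\}$,*
$$\delta/C\le d(P)\le Cn^5\delta^{2/3},$$
*and $P\in\mathcal M_T$ if and only if $\delta=0$.*

(b) *If all low moments of some $Q\in\mathcal M_T$ are within $\eta$ of those of $P$, then*
$$\|P-Q\|\le C\big(n^6\delta_{\rm rk}+n^2\delta_{\rm cov}+n^5\eta\big).$$
*Thus $\delta_4^{2/3}$ may be replaced by $\delta_n$ in (3).*

(c) *The exponent $2/3$ is optimal whenever $n\ge5$ and $T$ is not a star. For every small $\tau>0$ there is a distribution with $\delta_{\rm rk}=\delta_{\rm cov}=0$, $\delta_4\le C\tau^3$ and $d(P)\ge\tau^2/C$.*

(d) *No fixed number of leaves gives a linear bound. For each $k\ge4$ there are a trivalent tree with $2k+2$ leaves and a constant $c_k>0$ such that, for every small $\tau>0$, some distribution has $\delta_{\rm rk}=\delta_{\rm cov}=0$, $\delta_k\le C\tau^{k+2}$ and $d(P)\ge c_k\tau^{k+1}$.*

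## 4. Fitting the moments

Only $O(n)$ moments will need to be fitted.

**Definition 6.** A system of *test pairs* chooses, for every edge of $T^*$, one leaf on each side. The *test triple* of an inner node consists of the leaves chosen on the far sides of its three edges. Distributions $P,Q$ are *$(S,\eta)$-matched* if they have the same means and some such system satisfies the following conditions.

- **(M1)** For each edge and each of the two distributions, the absolute covariance of the test pair is at least $S$, and at least one sixth of every absolute covariance across that edge.
- **(M2)** The low moments of each test pair and each test triple differ by at most $\eta$ between $P$ and $Q$.

In this section fix $\delta>\delta_4$. A witness always means a $\delta$-witness, and its moments are marked by primes.

**4.1. A partition of the tree.** Suppose that the nodes of $T$ are partitioned into connected *cells* $V_1,\dots,V_n$ with $i\in V_i$. An edge between $V_i$ and $V_j$, $i\ne j$, is a *border edge*, and we then say that $i$ and $j$ are *linked*. The links form a tree on $[n]$.

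**Lemma 7.** *The cells can be chosen so that $s_e\le|\mu_{ij}|+8n\delta$ for each border edge $e$ between cells $V_i$ and $V_j$.*

*Proof.* We use induction on $n$, the case $n=2$ being trivial. Choose $p,q$ with $s=|\mu_{pq}|$ maximal. Say that another leaf $l$ *prefers* $p$ if $|\mu_{pl}|>|\mu_{ql}|+2\delta$, and similarly for $q$.

Suppose that $l$ prefers $p$ and $m$ prefers $q$. A witness for $\{p,q,l,m\}$ has $|\mu'_{pl}\mu'_{qm}|>|\mu'_{pm}\mu'_{ql}|$. By Lemma 2(iv), $[p,l]$ and $[q,m]$ are disjoint. Hence some edge of $[p,q]$ has all leaves preferring $p$ on the side of $p$, and all leaves preferring $q$ on the side of $q$. Assign the nodes of $[p,q]$ to $V_p$ and $V_q$ according to their side of this edge. This border edge satisfies the claim by maximality of $s$.

Consider a component of $T\setminus[p,q]$ with leaf set $B$, attached at a node assigned to $V_o$, where $\{o,\bar o\}=\{p,q\}$. We claim that
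$$|\mu_{kl}|\le|\mu_{ol}|+8\delta\qquad(l\in B,\ k\notin B).\tag{4}$$
This is clear if $k\in\{p,q\}$ or $s\le2\delta$. Otherwise take a witness for $\{p,q,k,l\}$. Since $[k,l]$ meets $[p,q]$,
$$|\mu'_{kl}|\le\frac{|\mu'_{\bar ok}|}{|\mu'_{pq}|}\,|\mu'_{ol}|\le\Big(1+\frac{2\delta}{s-\delta}\Big)|\mu'_{ol}|\le|\mu'_{ol}|+6\delta,$$
where we used $|\mu'_{ol}|\le s+\delta\le3(s-\delta)$. This proves (4).

The tree $T|(B\cup\{o\})$ is the component together with its attaching node, renamed $o$. Apply the induction hypothesis to it and merge its cell of $o$ into $V_o$. By (4), allowing all leaves of $T$ raises $s_e$ by at most $8\delta$ on any of its edges. Doing this for every component completes the proof. □

**4.2. A choice of parameters.** The exponent $2/3$ arises in the following proposition.

**Proposition 8.** *Let $D=\delta^{2/3}$ and $S\ge Kn^2D$. If $s_e\ge4S$ for every edge of $T$, then $P$ is $(S,CD)$-matched with some $Q\in\mathcal M_T$.*

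*Proof.* Since $s_e\le1$, we have $D\le1/K$ and $\delta\le D/\sqrt K$. Take the cells of Lemma 7. The links form a tree, so after exchanging the two states of some leaves we may assume that $\mu_{ij}\ge3S$ for all linked $i,j$.

A *fork* at $i$ is a pair $\{j,k\}$ of distinct leaves linked to $i$. Its median $\langle ijk\rangle$ is an inner node in $V_i$. For a fork write $M=\mu_{ij}\mu_{ik}$ and $\mu_*=\min\{\mu_{ij},\mu_{ik}\}$. The path $[j,k]$ uses both border edges, so
$$|\mu_{jk}|\le\mu_*+8n\delta\le2\mu_*.\tag{5}$$

The *coordinates* of a witness at $v\in V_i$ are $x=1/a^i_v$ and $y=1/b^i_v$. They are at least one and do not decrease as $v$ moves away from $i$. A witness for a fork $\{j,k\}$ means a witness for $\{i,j,k\}$, and its coordinates are taken at the median unless stated otherwise. Each estimate below for $x$ has a symmetric counterpart for $y$.

*Step 1: comparing witnesses.* A witness for a fork has $M/(\mu'_{ij}\mu'_{ik})=1+O(\delta/\mu_*)$. Lemma 2(ii), inequality (5) and $|y-x|\le xy$ give
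$$Mxy=\mu_{jk}+O(\delta),\qquad M(y-x)=\mu_{ijk}+O(\delta).\tag{6}$$
Let $(x,y)$ and $(\tilde x,\tilde y)$ come from two witnesses for the same fork. Then
$$(x-\tilde x)(\tilde x+y)=xy-\tilde x\tilde y+\tilde x\big((\tilde y-\tilde x)-(y-x)\big)\le C\delta\tilde x/M.$$
If $\tilde x<x$, then $\tilde x/(\tilde x+y)\le x/(x+y)$. So in all cases
$$\tilde x\ge\Big(1-\frac{C\delta}{M(x+y)}\Big)x.\tag{7}$$

*Step 2: the parameters.* Let $x_{jk}$ and $y_{jk}$ be the infima of the respective coordinates over all witnesses for the fork $\{j,k\}$ at $i$. Call the fork *firm* if $\mu_{jk}\ge D$. For $v\in V_i$ define
$$x_v=\max\Big\{\frac1{1-\lambda_i},\ x_{lm}\Big\},\qquad y_v=\max\Big\{\frac1{\lambda_i},\ y_{lm}\Big\},$$
where $\{l,m\}$ ranges over the firm forks at $i$ with median in $[i,v]$.

We need an estimate for each kind of term. If $j$ is linked to $i$, then $\mu_{ij}\le\min\{\lambda_i,1-\lambda_i\}$. So every witness for a set containing $i$ satisfies, at all nodes of $V_i$,
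$$x\ge\frac1{1-\lambda_i+\delta}\ge\frac{1-D/\mu_{ij}}{1-\lambda_i}.\tag{8}$$

Now let $\{l,m\}$ be a firm fork, always labelled so that $\mu_{im}\ge\mu_{il}$. Let $j\ne m$ be linked to $i$, with $\langle ilm\rangle\in[i,j]$. We claim that
$$x_{jm}\ge(1-CD/\mu_{ij})\,x_{lm}.\tag{9}$$
This is trivial for $j=l$. Otherwise take a witness for $\{i,j,l,m\}$, with coordinates $(x_0,y_0)$ at $\langle ilm\rangle$ and $(x,y)$ at $\langle ijm\rangle$. The first node lies between $i$ and the second, so $x\ge x_0\ge x_{lm}$ and $y\ge y_0$. By (6),
$$\mu_{im}^2xy\ge\mu_{il}\mu_{im}x_0y_0\ge D/2.$$
Hence $\mu_{ij}\mu_{im}(x+y)\ge\mu_{ij}\sqrt D$. Since $\delta/\sqrt D=D$, inequality (7) for the fork $\{j,m\}$ gives (9).

*Step 3: border edges.* Let $uv$ be a border edge with $u\in V_i$ and $v\in V_j$. We show that
$$c_{ij}:=\min\Big\{\mu_{ij},\ \frac1{x_uy_v},\ \frac1{y_ux_v}\Big\}\ge\mu_{ij}-CD.\tag{10}$$

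We can add at most one leaf to $\{i,j\}$, and choose $u'\in[i,u]$, so that every witness for the resulting set has $x\ge(1-CD/\mu_{ij})x_u$ at $u'$. There are three cases.

- If $x_u=1/(1-\lambda_i)$, add nothing, take $u'=i$ and use (8).
- If $x_u=x_{lm}$ and $j\neq m$, add $m$, take $u'=\langle ijm\rangle$ and use (9).
- If $x_u=x_{lm}$ and $j=m$, add $l$ and take $u'=\langle ilm\rangle$.

In the same way, at most one more leaf ensures $y\ge(1-CD/\mu_{ij})y_v$ at some $v'\in[j,v]$. There are at most four leaves in total, so a common witness exists. Lemma 2(iii) gives
$$\mu_{ij}-\delta\le(1-CD/\mu_{ij})^{-2}\frac1{x_uy_v}.$$
This and the symmetric inequality prove (10).

*Step 4: forks.* We show that every fork $\{j,k\}$ at $i$, with median $v$, satisfies
$$Mx_vy_v=\mu_{jk}+O(D),\qquad M(y_v-x_v)=\mu_{ijk}+O(D).\tag{11}$$

First, some witness for the fork has
$$x\ge(1-CD/\mu_*)x_v.\tag{12}$$
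If $x_v=1/(1-\lambda_i)$, this follows from (8). Suppose that $x_v=x_{lm}$. The leaves $j,k$ lie in different components of $T\setminus v$, so we may name them so that $m$ is not in the component of $j$. Then $m\ne j$ and $\langle ijm\rangle\in[i,v]$. A witness for $\{i,j,k,m\}$ therefore has $x\ge x_{jm}$ at $v$, and (9) gives (12). Similarly, a possibly different witness has coordinates $(\tilde x,\tilde y)$ with $\tilde y\ge(1-CD/\mu_*)y_v$.

If the fork is firm, then (5) and (6) show that each of its witnesses has
$$M(x+y)\ge2\sqrt M\sqrt{Mxy}\ge\tfrac12\mu_{jk}\sqrt D.$$
The relative error in (7) is then at most $CD/\mu_{jk}$. Fix an absolute constant $C'\ge1$ such that this is at most $1/2$ when $\mu_{jk}\ge C'D$.

Suppose first that $\mu_{jk}\ge C'D$. The coordinates of all witnesses then agree up to factors $1+O(D/\mu_{jk})$. Since $x_v\ge x_{jk}$, inequalities (12) and (5) give $x_v/x=1+O(D/\mu_{jk})$. The same holds for $y_v/y$. Now (11) follows from (6), because $Mx$ and $My$ are at most $Mxy\le2\mu_{jk}$.

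Suppose next that $\mu_{jk}<C'D$. By (6), the numbers $Mxy$, $M\tilde x\tilde y$, $|\mu_{jk}|$ and $|\mu_{ijk}|$ are all $O(D)$. Since $|y_v-x_v|\le x_vy_v\le4x\tilde y$, it is enough to prove that $Mx\tilde y=O(D)$. This is immediate if $x\le2\tilde x$ or $\tilde y\le2y$. Otherwise (6) gives
$$\tfrac12(x+\tilde y)\le(\tilde y-\tilde x)-(y-x)\le C\delta/M.$$
Then $Mx\tilde y\le C\delta^2/M\le CD$, because $\delta^2=D^3$ and $M\ge D^2$. This proves (11).

*Step 5: the distribution $Q$.* Attach to each node $v$ a variable $W_v$ with mean zero and values $1/x_v$ and $-1/y_v$. At a leaf, $W_i+\lambda_i$ is $\{0,1\}$-valued with mean $\lambda_i$.

Let $uv$ be an edge inside $V_i$, with $u$ nearer to $i$. The values of $W_v$ lie between those of $W_u$. So the two variables have a joint law with $\mathbb E(W_u\mid W_v)=W_v$.

On a border edge $uv$ between $V_i$ and $V_j$, take the product of the two marginal laws, multiplied by
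$$1+c_{ij}\,x_uy_ux_vy_v\,w_uw_v.$$
This factor is nonnegative by the definition of $c_{ij}$. The resulting law has the right marginals and covariance $c_{ij}$.

These joint laws define a binary Markov process on $T$. Let $Q$ be the law of $(W_i+\lambda_i)_{i\in[n]}$. For $v\in V_i$ we have $\mathbb E(W_i\mid W_v)=W_v$. Therefore $\hat\mu_{ij}=c_{ij}$ for linked leaves. For a fork, Lemma 2(ii) gives
$$\hat\mu_{jk}=c_{ij}c_{ik}x_vy_v,\qquad \hat\mu_{ijk}=c_{ij}c_{ik}(y_v-x_v).$$
By (10), $c_{ij}c_{ik}=M(1+O(D/\mu_*))$. By (5) and (11), $M|y_v-x_v|\le Mx_vy_v\le3\mu_*$. Hence (11) shows that $P$ and $Q$ agree within $CD$ on the low moments of $\{i,j,k\}$. The same holds for every linked pair.

*Step 6: test pairs.* Lift the cells to $T^*$ by taking preimages under the contraction. Give each border edge its linked pair. Give an edge inside $V_i$ the pair $\{i,j\}$, where $j$ maximizes $\mu_{ij}$ among the leaves linked to $i$ beyond that edge. Every test triple then consists of a leaf and a fork at it, so (M2) holds.

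Let $e$ have test pair $\{i,j\}$, and let $p,q$ be leaves separated by $e$. The path $[p,q]$ uses a border edge whose linked pair $\{i,j'\}$ has $\mu_{ij'}\le\mu_{ij}$. Thus $|\mu_{pq}|\le\mu_{ij}+8n\delta\le2\mu_{ij}$, which gives (M1) for $P$.

For $Q$, inequality (5), Step 5 and $S\ge Kn^2D$ give $|\hat\mu_{kl}|\le(1+1/n)\hat\mu_{hk}$ for every fork $\{k,l\}$ at a leaf $h$. Let $p=i_0,\dots,i_t=q$ be the path of links from $p$ to $q$. If $t\ge2$, Lemma 2(iv) gives
$$|\hat\mu_{i_0i_t}|=|\hat\mu_{i_0i_{t-1}}|\,\frac{|\hat\mu_{i_{t-2}i_t}|}{\hat\mu_{i_{t-2}i_{t-1}}}\le(1+1/n)|\hat\mu_{i_0i_{t-1}}|.$$
Shorten the path from both ends until only the link $\{i,j'\}$ remains. We obtain $|\hat\mu_{pq}|\le3\hat\mu_{ij'}\le3\mu_{ij}\le6\hat\mu_{ij}$. Also $\hat\mu_{ij}\ge S$ by (10), so (M1) holds for $Q$. □

## 5. Approximate phylogenetic invariants

We now use the other two defects to control the whole table.

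**Lemma 9.** *Let $e$ be an edge of $T^*$ with split $A|B$, and let $\Gamma=P-P_A\otimes P_B$. Then $\Gamma$ is within $C\delta_{\rm rk}$ of a matrix $\Gamma_0$ of rank at most one, and*
$$\|\Gamma\|\le4|A||B|(s_e+\delta_{\rm cov})+C\delta_{\rm rk}.$$

*Proof.* If $\delta_{\rm rk}\ge1/2$, take $\Gamma_0=0$. Otherwise choose $R$ of rank at most two with $\|P_e-R\|\le\delta_{\rm rk}$, and put
$$\Gamma_0=R-R(\cdot,1)\otimes R(1,\cdot)/R(1,1).$$
Then $\|\Gamma-\Gamma_0\|\le C\delta_{\rm rk}$. The kernel of $\Gamma_0$ contains $\ker R$ and also the constant vector, which is not in $\ker R$. So $\Gamma_0$ has rank at most one. Such a matrix satisfies $\|\Gamma_0\|\le4\max_{F,G}|\Gamma_0(1_F,1_G)|$, and the bound follows from the definition of $\delta_{\rm cov}$. □

**Proposition 10.** *Let $P$ be $(S,\eta)$-matched with $Q\in\mathcal M_{T^*}$, where $S>0$ and $S\ge K(n^4\delta_{\rm rk}+\delta_{\rm cov}+n^3\eta)$. Then $\|P-Q\|\le S$.*

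*Proof.* Consider an edge with split $A|B$ and test leaves $i\in A$, $j\in B$. Define a signed measure $g_A$, and a linear map $\Psi_A$ on signed measures on $\{0,1\}^A$, by
$$g_A=P(\cdot,U_j)/\mu_{ij},\qquad \Psi_A\nu=\nu(1)P_A+\nu(U_i)g_A.$$
Define $g_B,\Psi_B$ symmetrically, and define $\hat g,\hat\Psi$ from $Q$. We let $\Psi_A$ act on full tables through the variables in $A$. Maps attached to disjoint sets commute, and $\Psi_A$ is the identity $I$ if $|A|=1$.

The measure $g_A$ has total mass zero. By (M1) and the definition of $\delta_{\rm cov}$,
$$\|g_A\|\le\frac2{|\mu_{ij}|}\sum_{k\in A}(|\mu_{kj}|+\delta_{\rm cov})\le14|A|,\qquad \|\Psi_A\|\le15|A|.\tag{13}$$
The same bounds hold for $Q$.

The matrix of Lemma 9 satisfies
$$\Gamma_0=\Gamma_0(\cdot,U_j)\otimes\Gamma_0(U_i,\cdot)/\Gamma_0(U_i,U_j).$$
The three terms on the right are within $C\delta_{\rm rk}\le|\mu_{ij}|/2$ of $\mu_{ij}g_A$, $\mu_{ij}g_B$ and $\mu_{ij}$ respectively. Since $\Psi_AP=P_A\otimes P_B+\mu_{ij}g_A\otimes g_B=\Psi_BP$, it follows that
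$$\|P-\Psi_AP\|\le Cn|A|\delta_{\rm rk}.\tag{14}$$
Applied to $Q$, the same argument gives $\hat\Psi_AQ=\hat\Psi_BQ=Q$.

Root $T^*$ at a leaf. Let $v$ be an inner node. Let $A=A_1\cup A_2$ be the set of leaves below it, divided between its two children, and let $B=[n]\setminus A$. Put $n_1=|A_1|$ and $n_2=|A_2|$, and abbreviate the subscripts $A_1,A_2$ to $1,2$. Let $i\in A$, $j\in B$ be the test pair above $v$, and let $j$, $k\in A_1$, $l\in A_2$ be its test triple.

*The error at $v$.* Put $Z_P=(\Psi_A-\Psi_1\Psi_2)P$ and $Z_Q=(\Psi_A-\Psi_1\Psi_2)Q$. By (13) and (14), $\|Z_P\|\le Cnn_1n_2\delta_{\rm rk}$. Summing over the states of $B$ gives
$$Z_P(\cdot,1)=P_A-P_1\otimes P_2-\mu_{kl}\,g_1\otimes g_2,$$
$$Z_P(\cdot,U_j)=\mu_{ij}g_A-\mu_{jk}\,g_1\otimes P_2-\mu_{jl}\,P_1\otimes g_2-\mu_{jkl}\,g_1\otimes g_2.$$
The means of $P$ and $Q$ agree, so the formulas for $Z_Q$ differ only in having $\hat\mu$ in place of $\mu$. By (M2), both $Z_Q(\cdot,1)$ and $Z_Q(\cdot,U_j)$ have norm at most $Cn_1n_2(n\delta_{\rm rk}+\eta)$. Moreover
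$$Z_Q=\hat\Psi_BZ_Q=Z_Q(\cdot,1)\otimes Q_B+Z_Q(\cdot,U_j)\otimes\hat g_B.$$
Hence $\varepsilon_v:=\|Z_Q\|\le Cnn_1n_2(n\delta_{\rm rk}+\eta)$. Since $\sum_vn_1n_2=\binom{n-1}2$, we get $\sum_v\varepsilon_v\le S/4$.

*Adding the errors.* Let $E_A=\|\Psi_AQ-Q\|$. We have
$$\Psi_AQ-Q=(P_A-Q_A)\otimes Q_B+\hat\mu_{ij}(g_A-\hat g_A)\otimes\hat g_B.$$
Evaluating the second factor at $1$ and at $U_j$ gives $\|P_A-Q_A\|\le E_A$ and $\|g_A-\hat g_A\|\le E_A/S$. As $S\le1$, this shows that $\|\Psi_A-\hat\Psi_A\|\le2E_A/S$. The same applies to $A_1$. Therefore
$$\|(\Psi_1-I)(\Psi_2-I)Q\|=\|(\Psi_1-\hat\Psi_1)(\Psi_2-I)Q\|\le2E_1E_2/S.$$
Thus $E_A\le\varepsilon_v+E_1+E_2+2E_1E_2/S$, and so
$$1+2E_A/S\le e^{2\varepsilon_v/S}(1+2E_1/S)(1+2E_2/S).$$

We have $E_A=0$ for single leaves. For the set $A$ of all leaves except the root, it follows that $1+2E_A/S\le e^{1/2}$, and hence $E_A\le S/2$. For this set $\Psi_AP=\Psi_BP=P$, so
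$$\|P-\Psi_AQ\|=\|\Psi_A(P-Q)\|=2|\mu_{ij}-\hat\mu_{ij}|\,\|g_A\|\le28n\eta\le S/2.$$
The triangle inequality completes the proof. □

## 6. Proof of the main theorem

**6.1. The upper bounds.**

*Proof of Theorem 5(a).* All defects vanish on $\mathcal M_T$, by conditional independence and Lemma 3. Low moments and covariances of events are Lipschitz in the $\ell_1$ norm with absolute constants. So each defect is at most $Cd(P)$.

Fix $\delta>\delta_4$ and put $S=K'(n^4\delta_{\rm rk}+\delta_{\rm cov}+n^3\delta^{2/3})$, where the absolute constant $K'$ is large enough for Propositions 8 and 10 to apply. The defects do not increase on passing to a marginal $P_L$ and the trees $T|L$ and $T^*|L$. We show by induction on $|L|$ that $P_L$ is within $C\binom{|L|}2S$ of $\mathcal M_{T|L}$. This is trivial for $|L|=1$, where the model contains every distribution.

If all edges of $T|L$ have $s_e\ge4S$, Propositions 8 and 10 give distance at most $S$. Otherwise some edge of $T|L$, with split $A|B$, has $s_e<4S$. Lemma 9 gives
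$$\|P_L-P_A\otimes P_B\|\le C|A||B|S.$$
The product of the approximations to $P_A$ and $P_B$ lies in $\mathcal M_{T|L}$. The induction closes because $\binom{|L|}2=\binom{|A|}2+\binom{|B|}2+|A||B|$.

Taking $L=[n]$ and letting $\delta\downarrow\delta_4$ proves (3). Finally, let $\delta$ be the largest of the three defects. If $n^3\delta\le1$, every term of (3) is $O(n^5\delta^{2/3})$. Otherwise $d(P)\le2\le2n^5\delta^{2/3}$. □

*Proof of Theorem 5(b).* Pass each leaf of $Q$ through a channel which corrects its mean and changes its value with probability at most $\eta$. This moves $Q$ by at most $2n\eta$ and each low moment by $O(\eta)$. So we may assume that the means agree.

Take any $S>K(n^4\delta_{\rm rk}+\delta_{\rm cov}+n^3\eta)$. We show by induction that $\|P_L-Q_L\|\le C\binom{|L|}2S$. If all edges of $T^*|L$ have $s_e\ge4S$, choose test pairs attaining $s_e$. Then $P_L,Q_L$ are $(S,\eta)$-matched, and Proposition 10 applies. Otherwise some edge has $s_e<4S$ and $\hat s_e<5S$. Lemma 9, applied to both distributions, gives
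$$\|P_L-Q_L\|\le\|P_A-Q_A\|+\|P_B-Q_B\|+C|A||B|S.$$
This closes the induction. Now let $S$ decrease to its lower limit. □

**6.2. The lower bounds.** Both examples come from a parametrization in which one edge violates its constraint.

Give each node $v$ of a tree a number $r_v>0$, with $r_v=1$ at the leaves, and give each edge a number $\rho_e\ge0$. Let $\pi_v$ be the law with mean zero on $\{r_v,-1/r_v\}$. It has variance one and third moment $r_v-1/r_v$. The weights
$$\prod_v\pi_v(z_v)\prod_{uv}(1+\rho_{uv}z_uz_v)\tag{15}$$
sum to one. Let $P$ be their marginal on the leaves, with $X_i=(1+z_i)/2$. Then
$$4\mu_{ij}=\prod\rho_e,\qquad 8\mu_{ijl}=(r_v-1/r_v)\prod\rho_e\quad(v=\langle ijl\rangle),\tag{16}$$
where each product is over the subtree spanned by the leaves concerned.

The factor of an edge $uv$ in (15) is nonnegative exactly when
$$\rho_{uv}\le\min\{r_u/r_v,\ r_v/r_u\}.\tag{17}$$
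Call such an edge *proper*. If all edges are proper, (15) is a Markov process.

**Lemma 11.** *Suppose that the only improper edge is an inner edge $uv$, with $r_u/r_v<\rho_{uv}\le1$, and that the other neighbours of $v$ are two leaves. Suppose also that summing out $z_v$ leaves a nonnegative table for $u$ and these two leaves. Then $P$ is a probability distribution. For every split whose sides are separated by an inner node, its flattening has rank at most two, and (1) holds for all subsets of the two sides.*

*Proof.* Nonnegativity and the rank bound are immediate from (15). As in Lemma 3, it remains to prove (2) for the formal conditional laws at each inner node $w$.

Let $H$ be the pair of leaves at $v$. For $A\subseteq H$, inequality (2) holds at $v$. It then holds at $u$, since $\Delta^u_A$ is a multiple of $\Delta^v_A$ by a factor independent of $A$. The transition from $u$ to $X_H$ is stochastic. Treating it as one step, coupled optimally on $A\cap H$, the argument of Lemma 3 proves (2) for all $A$ and all inner $w\ne v$.

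For $w=v$ and $A\cap H=\emptyset$, inequality (2) follows by proportionality from the case $w=u$. For general $A$, let $\nu_\pm$ and $N_\pm$ be the formal laws on $A\setminus H$ and $A\cap H$ given the sign of $z_v$. Then
$$\Delta^v_A=(\nu_+-\nu_-)\otimes N_++\nu_-\otimes(N_+-N_-).$$
The only negative value of the factor of $uv$ has $z_v>0$. So $N_+$ and $\nu_-$ are probability measures, and (2) follows. □

*Proof of Theorem 5(c).* The tree $T$ has an inner edge with at least three leaves on one side and two on the other. Choose leaves $1,2,3$ and $4,5$ on these sides. If $T|\{1,2,3,4\}$ is not a star, label them so that its inner split is $12|34$. In either case $\langle123\rangle$ lies on the path from $1$ to $\langle145\rangle$.

Use (15) on the tree with two inner nodes, where $u$ carries $1,2,3$ and $v$ carries $4,5$. This tree is a contraction of $T|\{1,\dots,5\}$. Writing $\rho_i$ for the parameter of the edge at leaf $i$, take
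$$r_u=1,\quad r_v=1/\tau,\quad \rho_{uv}=2\tau,\quad \rho_1=\tfrac12,\quad \rho_2=\rho_3=\rho_4=\rho_5=\tau.$$
Let all other leaves be independent fair coins. Summing out $z_v$ gives a factor $1+O(\tau^2)$, so Lemma 11 applies. Every split of $T^*$ restricts to a split compatible with $123|45$. Hence $\delta_{\rm rk}=\delta_{\rm cov}=0$.

A set $L$ of at most four leaves omits one of $1,\dots,5$. Change the parameters as follows.

- If $L$ omits $4$ or $5$, set $r_v=1$.
- If $L$ omits $1$, set $\rho_{uv}=\tau$.
- If $L$ omits $3$, set $\rho_{uv}=\tau$, $\rho_1=1$ and $\rho_2=\tau/2$. If it omits $2$, do the same with $2$ and $3$ exchanged.

In each case all edges become proper. By (16), the only low moments of $L$ which can change are $\mu_{i4}$, $\mu_{i5}$ and $\mu_{i45}$ with $i\in\{2,3\}$. These are $O(\tau^3)$ before and after the change. Thus $\delta_4\le C\tau^3$.

Suppose that $Q\in\mathcal M_T$ has all low moments within $c\tau^2$ of those of $P$, where $c$ is small. Lemma 2(i) gives $a^1_{\langle145\rangle}\le a^1_{\langle123\rangle}$. Using $a-b\le a\le|a-b|+\sqrt{ab}$ and Lemma 2(ii), we obtain
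$$\frac{\hat\mu_{145}}{\hat\mu_{45}}\le\frac{|\hat\mu_{123}|}{\hat\mu_{23}}+\sqrt{\frac{\hat\mu_{12}\hat\mu_{13}}{\hat\mu_{23}}}.\tag{18}$$
For $P$ we have
$$\mu_{12}=\mu_{13}=\frac\tau8,\quad \mu_{23}=\mu_{14}=\mu_{15}=\mu_{45}=\frac{\tau^2}4,\quad \mu_{123}=0,\quad \mu_{145}=\frac{\tau^2(1-\tau^2)}8.$$
So (18) reads $\frac12(1-\tau^2)\le\frac14+O(c)$, which is false for small $c$ and $\tau$. Hence $d(P)\ge\tau^2/C$. □

*Proof of Theorem 5(d).* Take a path $v_0,\dots,v_k$ and attach two leaves $p_j,q_j$ to each $v_j$. Let $T$ be the trivalent refinement in which each pair $p_j,q_j$ still has a common neighbour $w_j$.

On the unrefined tree use (15) with $r_j:=r_{v_j}=\tau^{k/2-j}$. Give all pendant edges the parameter $\sigma=\tau^{k/2}$. Give all inner edges the parameter $\tau$, except for $v_{k-1}v_k$, which gets $2\tau$. Only this edge is improper. Since $|z_{v_{k-1}}|\le\tau/\sigma$, summing out $z_{v_k}$ gives a factor $1+O(\tau^2)$. By Lemma 11, $\delta_{\rm rk}=\delta_{\rm cov}=0$.

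A set $L$ of at most $k$ leaves misses both $p_j$ and $q_j$ for some $j$. Double $r_i$ for $j\le i<k$ and, if $j>0$, halve the parameter of $v_{j-1}v_j$. All edges become proper. A low moment of $L$ can change in two ways.

- Its subtree contains the halved edge. It then contains at least two inner edges, because $L$ has no leaf at $v_j$. Every node has $|r-1/r|\le1/\sigma$.
- It is a third moment with median $v_i$, where $0<i<k$. Then $|r_i-1/r_i|\le2\tau/\sigma$ before and after the change, and its subtree contains an inner edge.

In both cases (16) shows that the moment is $O(\sigma^2\tau^2)$ before and after the change. Hence $\delta_k\le C\tau^{k+2}$.

Suppose that $Q\in\mathcal M_T$ has all low moments within $c\sigma^2\tau$ of those of $P$, where $c$ is small. Its covariances within a pair, and between consecutive pairs, are positive and equal to those of $P$ up to factors $1+O(c)$. In a process representing $Q$, standardize $Y_{w_j}$ to take values $\hat r_j$ and $-1/\hat r_j$, with the sign chosen to make it positively correlated with its two leaves. The correlation $\hat\rho_j$ between the variables at $w_j$ and $w_{j+1}$ is then positive, and
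$$\hat\rho_j^2=\frac{\hat\mu_{p_jp_{j+1}}\hat\mu_{q_jq_{j+1}}}{\hat\mu_{p_jq_j}\hat\mu_{p_{j+1}q_{j+1}}},\qquad \hat r_j-\frac1{\hat r_j}=\frac{\hat\mu_{p_jq_jl}}{\sqrt{\hat\mu_{p_jq_j}\hat\mu_{p_jl}\hat\mu_{q_jl}}},$$
where $l$ is a leaf of an adjacent pair.

For $j=0$ and $j=k$ we have $|\mu_{p_jq_jl}|\ge\sigma^2\tau/10$. Therefore $\hat r_0$, $\hat r_k$ and all the $\hat\rho_j$ agree with the parameters of $P$ up to factors $1+O(c)$. The joint law at $w_j,w_{j+1}$ is nonnegative, so $\hat\rho_j\le\hat r_j/\hat r_{j+1}$ as in (17). Multiplying these inequalities gives
$$2\tau^k\le(1+Cc)^{k+2}\tau^k.$$
This fails when $c$ is small enough in terms of $k$. Hence $d(P)\ge c_k\sigma^2\tau=c_k\tau^{k+1}$. □

## 7. Discussion

Given the rank conditions and the inequalities (1), four leaves at a time decide membership in the model. They control the distance to it with exponent $2/3$ and no better. The example in part (c) satisfies all the phylogenetic invariants, so this loss comes entirely from the inequality constraints.

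For two members of $\mathcal M_T$, part (b) gives $\|P-Q\|\le Cn^5\eta$. This extends the linear dependence on $\eta$ in [6] from symmetric models to all binary models on a given tree. It uses third moments and has a larger power of $n$.

We do not claim that the powers of $n$ are optimal, and we have not determined the best exponent for stars. For $k\ge5$, the best exponent of $\delta_k$ valid on all trees lies between $2/3$ and $(k+1)/(k+2)$. Its exact value remains open.

## References

[1] E. S. Allman and J. A. Rhodes, *Phylogenetic ideals and varieties for the general Markov model*, Adv. in Appl. Math., 40 (2008), pp. 127–148.

[2] E. S. Allman, J. A. Rhodes, B. Sturmfels, and P. Zwiernik, *Tensors of nonnegative rank two*, Linear Algebra Appl., 473 (2015), pp. 37–53.

[3] E. S. Allman, J. A. Rhodes, and A. Taylor, *A semialgebraic description of the general Markov model on phylogenetic trees*, SIAM J. Discrete Math., 28 (2014), pp. 736–755.

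[4] M. Casanellas, J. Fernández-Sánchez, and M. Garrote-López, *Distance to the stochastic part of phylogenetic varieties*, arXiv:1912.02138.

[5] M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky, *Learning latent tree graphical models*, J. Mach. Learn. Res., 12 (2011), pp. 1771–1812.

[6] D. Choo, Y. Dagan, C. Daskalakis, and A. V. Kandiros, *Learning and testing latent-tree Ising models efficiently*, arXiv:2211.13291.

[7] M. Cryan, L. A. Goldberg, and P. W. Goldberg, *Evolutionary trees can be learned in polynomial time in the two-state general Markov model*, SIAM J. Comput., 31 (2001), pp. 375–397.

[8] S. Klaere and V. Liebscher, *An algebraic analysis of the two state Markov model on tripod trees*, arXiv:1012.0062.

[9] C. M. Newman, *Normal fluctuations and the FKG inequalities*, Comm. Math. Phys., 74 (1980), pp. 119–128.

[10] D. V. Savostyanov, *Quasioptimality of maximum-volume cross interpolation of tensors*, Linear Algebra Appl., 458 (2014), pp. 217–244.

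[11] M. Steel and B. Faller, *Markovian log-supermodularity, and its applications in phylogenetics*, Appl. Math. Lett., 22 (2009).

[12] P. Zwiernik and J. Q. Smith, *The geometry of independence tree models with hidden variables*, preprint.

[13] P. Zwiernik and J. Q. Smith, *Implicit inequality constraints in a binary tree model*, Electron. J. Stat., 5 (2011), pp. 1276–1312.
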